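# The Optimal Coding Length of Approximately Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unbiased compression of stochastic gradients saves communication at the price of extra variance. Wangni, Wang, Liu and Zhang gave an upper bound on the coding length of a $(\rho,s)$-approximately sparse gradient in $\mathbb R^d$ at relative variance $\epsilon=\rho$. We determine the optimal coding length among all unbiased compressors, for every $s<d$ and all $\rho,\epsilon>0$, up to an additive $O(\log(d+d/\epsilon))$ bits. It equals the value of a convex program over distributions on the real line. For $d/s\to\infty$ we evaluate this program to three terms. The second term is a saving of order $s\log\log(d/s)$. A linear-time algorithm with correlated sampling attains the first two terms.

## 1 Introduction

In data-parallel training, every worker transmits a stochastic gradient in every iteration, and the transmission can take longer than the computation. A common remedy is to replace the gradient $g\in\mathbb R^d$ by a random vector $Q(g)$ that has a short description and satisfies

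$$\mathbb E\,Q(g)=g,\qquad \mathbb E\|Q(g)\|^2\le(1+\epsilon)\|g\|^2. \tag{1}$$

The usual analysis of stochastic gradient descent then applies with a second moment larger by the factor $1+\epsilon$.

Wangni et al. [15] considered gradients whose $\ell_1$ mass outside some $s$ coordinates is at most $\rho$ times the mass on those coordinates. Their main theorem achieves (1) with $\epsilon=\rho$ and expected coding length at most

$$s(b+\log_2 d)+\min(\rho s\log_2 d,\ d)+b, \tag{2}$$

where $b$ is the length of a floating point number.

This paper finds the best possible bound for the same class. We spend one floating point number on the norm and write $B^*$ for the least expected number of bits that suffices for the direction. Theorem 7 shows that

$$\left|B^*-\mathcal R/\ln 2\right|\le C\ln(d+d/\epsilon),$$

where $C$ is an absolute constant and $\mathcal R$ is the value of the convex program (3). When $1/\epsilon$ is polynomial in $d$, the uncertainty is the cost of a bounded number of coordinate indices. The upper bound uses a fixed-length code with no shared randomness, and its norm bound holds with probability one. The lower bound allows variable lengths, shared randomness and dense outputs.

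Theorem 8 evaluates $\mathcal R$ for all fixed $\rho,\epsilon$ as $d/s\to\infty$. In the case $\epsilon=\rho$ of (2), it gives

$$B^*=(1+\rho)s\log_2\frac ds-\rho s\log_2\ln\frac ds+(c_\rho+o(1))s+O(\log d).$$

The third coefficient has a closed form for $\epsilon\ne\rho$ and a variational form for $\epsilon=\rho$.

The optimal code is not computationally efficient. Theorem 9 gives a linear-time sparsifier whose length is $B^*+O(s+\log d)$ for fixed $\rho,\epsilon$. No lossless recoding of the output of the sampler in [15] attains this length.

## 2 Related works

The sampling probabilities of [15] minimize the expected number of nonzero coordinates under a variance budget. Related formulations appear in [11] and, for general atomic decompositions, in [14]. Barnes et al. [3] characterize optimal unbiased sparsifiers for many divergences. They use dependent sampling with prescribed marginals, since a separable loss depends only on those marginals. We use the same freedom to shorten the description of the support. QSGD [2] and sparse dithering [1] combine random rounding with compact codes for positions and values.

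Lower bounds have mostly concerned the whole sphere. Safaryan et al. [13] prove a tradeoff between bits and variance. Albasyoni et al. [1] find the worst-case length for biased compressors up to a small additive term, and Zhu et al. [17] study high distortion. Gandikota et al. [9] find the order of the unbiased length by sampling vertices of a polytope that contains the input. Our optimal code uses their encoding rule with a different polytope. For sparse inputs without unbiasedness, see [16] on random sources and [8] on finite alphabets. We know of no earlier result that identifies even the leading constant, among all unbiased compressors, for the class of [15].

Several of our tools are borrowed. Building polytopes from the $\varepsilon$-net theorem follows Naszódi [12]. The constraint on the measure in Lemma 5 is the classical dual constraint of rate-distortion theory [4]. Reducing a minimax problem over a sparse class to a scalar problem is in the spirit of Donoho and Johnstone [6]. The cell code of Section 3.3 is a form of Elias–Fano coding [7].

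## 3 Algorithms

Throughout, $1\le s<d$, $\rho>0$, $\epsilon>0$, and $\|\cdot\|$ is the Euclidean norm. We write

$$a=\frac1{1+\epsilon},\qquad \theta=\frac{\epsilon}{1+\epsilon},\qquad n=\frac ds,\qquad L=\ln n,\qquad \Lambda=\ln\frac d\theta .$$

### 3.1 Mathematical formulation

**Definition 1** ([15]). A vector $g$ is $(\rho,s)$-approximately sparse if $\|g_{S^c}\|_1\le\rho\|g_S\|_1$ for some $S\subset[d]$ of size $s$. We denote the set of such unit vectors by $\mathcal K$.

A compressor may use a random variable $\omega$ that is independent of the input and known to both ends. The encoder, which may also use private randomness, maps $g\in\mathcal K$ to a word $w$ in a prefix-free set $\mathcal W_\omega$. The decoder outputs $Q(g)=D_\omega(w)\in\mathbb R^d$. We define $B^*$ as the infimum of $\sup_{g\in\mathcal K}\mathbb E|w|$ over all compressors that satisfy (1) on $\mathcal K$.

For a measure $\nu$ on $\mathbb R$ and $\lambda\ge0$, put

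$$G_\nu(t)=\int e^{-(y-t)^2}\nu(dy),\qquad q_1(t,\lambda)=a(t+\rho\lambda)^2-t^2,\qquad q_0(t,\lambda)=a(t-\lambda)_+^2-t^2 .$$

The program is

$$\mathcal R=\inf_{\nu,\lambda}\Big\{s\,\sup_{t\ge0}\big[q_1(t,\lambda)-\ln G_\nu(t)\big]+(d-s)\sup_{t\ge0}\big[q_0(t,\lambda)-\ln G_\nu(t)\big]\Big\}, \tag{3}$$

where $\nu$ ranges over symmetric probability measures. The objective is convex in $(\nu,\lambda)$. The measure $\nu$ will generate the coordinates of codewords, and $\lambda$ is a multiplier for the sparsity constraint.

Taking $t=0$ shows that both suprema are nonnegative. Let $\gamma_x$ be the normal law with mean $x$ and variance $1/(2\epsilon)$. Then $G_{\gamma_x}(t)=\sqrt\theta\,e^{-\theta(t-x)^2}$, so the choice $(\gamma_0,0)$ gives

$$0\le\mathcal R\le\tfrac d2\ln(1/\theta). \tag{4}$$

Another choice gives a bound that can be compared directly with (2).

**Proposition 2.** *If $\epsilon=\rho$, then*

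$$\mathcal R\le(1+\rho)s\left(1+\ln_+\frac{2d}{s\sqrt{\rho(1+\rho)}}\right).$$

*Proof.* Let $M=1+\rho$ and $\lambda^2=\ln_+\big(2n/(M\sqrt\theta)\big)$. Let $\nu$ be the normalization of $\delta_0+\frac M{2n}(\gamma_\lambda+\gamma_{-\lambda})$. Then

$$(1+M/n)G_\nu(t)\ge\max\big(e^{-t^2},\,e^{-\lambda^2-\theta(t-\lambda)^2}\big).$$

We have $q_0=-t^2$ for $t\le\lambda$ and $q_0\le-\lambda^2-\theta(t-\lambda)^2$ for $t\ge\lambda$. Also $q_1=\rho\lambda^2-\theta(t-\lambda)^2$. The objective is therefore at most $Ms\lambda^2+d\ln(1+M/n)\le Ms(\lambda^2+1)$. □

### 3.2 Compression algorithms

The first algorithm turns a solution of (3) into a codebook.

**Algorithm 1: Optimal fixed-length code**

1. Choose $(\nu_0,\lambda)$ with objective at most $\mathcal R+1$. Set $\nu=(1-\frac1d)\,\nu_0*\mathcal N(0,\frac1d)+\frac1d\,\mathrm{Cauchy}$, using the standard Cauchy law.
2. Draw vectors from $\nu^{\otimes d}$ and scale each to norm $\sqrt{1+\epsilon}$. Fix in advance a sample whose convex hull contains $\mathcal K$.
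3. Given $g$, write it as a convex combination of the sample. Draw one index according to the weights and send it.

The second algorithm is a sparsifier. Define

$$(p,\psi)=\begin{cases}\left(1,\ \dfrac{\rho^2}{\epsilon}\right),&\epsilon\le\rho,\\[2mm] \left(\dfrac{1+\rho}{1+\epsilon},\ \dfrac{\rho(1+\rho)}{1+\epsilon}\right),&\epsilon\ge\rho,\end{cases}\qquad \phi=p+\psi. \tag{5}$$

It keeps about $ps$ large coordinates and at most about $\psi s$ small ones. Assume $d\ge3s$ and set

$$N=\lceil L\rceil,\qquad \tau_0=\rho/\psi,\qquad \delta^2=2p\rho\tau_0/N,\qquad \zeta^2=2a\rho\tau_0/d^5 .$$

Then $2\le N<n$ and $\rho\tau_0=1+\epsilon-1/p\le\epsilon$. Below, rounding means unbiased random rounding to the two neighboring grid points.

**Algorithm 2: Sparsification with a cyclic shift**

1. Let $S$ index the $s$ largest magnitudes of $g$. Set $\alpha=\|g_S\|_1/s$ and $x_i=|g_i|/\alpha$.
2. Compute $v_1=\frac1s\sum_{i\in S}(x_i-1)^2$ and $v_0=\frac1s\sum_{i\notin S}x_i^2$. Set $k=\min(N,\lfloor N(v_1+v_0)\rfloor)$ and $\tau=\tau_0(1+(k-1)/N)$.
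3. Keep each $i\in S$ with probability $p$. If it is kept, round $x_i$ to $1+\delta z_i$ with $z_i\in\mathbb Z$ and set $y_i=(1+\delta z_i)/p$. Otherwise set $y_i=0$.
4. Apply a uniformly random cyclic shift, and let $r_i\in\{0,\dots,d-1\}$ be the new position of $i$. Draw $U$ uniformly from $[0,1)$. For $i\notin S$ set $z_i=\lceil x_i/\tau-(r_i+U)/d\rceil$ and $y_i=\tau z_i$.
5. Independently round $\alpha$ to $\hat\alpha\in\zeta\mathbb Z$. The output is $Q(g)_i=\hat\alpha\,\mathrm{sign}(g_i)\,y_i$.

In step 4, a coordinate with a small survival probability survives only if it lands near the start of the shifted order. The code below makes those positions cheap. If many of the probabilities are large, then $v_0$ is large and step 2 keeps fewer coordinates.

### 3.3 Coding strategy

To describe a subset of an interval of length $m$, choose $\beta\ge1$ and cut the interval into cells of length $2^{\lceil\log_2\beta\rceil}$. For each cell, write a 1 followed by the offset for every element, and then write a 0. This costs at most $m/\beta+1$ bits, plus $\log_2\beta+2$ bits per element.

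The message of Algorithm 2 has four parts.

- A header contains $k$, the shift and $\hat\alpha/\zeta$.
- The kept indices in $S$ are described with $\beta=n$.
- The shifted positions are divided into $N$ blocks, where block $j$ consists of those $r$ with $\lfloor Nr/d\rfloor=j-1$. The nonzero coordinates outside $S$ in block $j$ are described with $\beta=nj^2/N$.
- For every listed coordinate, its sign and the integer $z_i$ are sent in $O(1+|z_i|)$ bits by a unary code.

The resulting code is prefix-free.

## 4 Theoretical guarantees on coding length

### 4.1 The optimal length

All constants in this subsection are absolute. Define

$$h(t)=\max_{g\in\mathcal K}\langle t,g\rangle,\qquad \Gamma(t)=a\,h(t)^2-\|t\|^2\qquad(t\in\mathbb R^d).$$

Both functions are invariant under permutations and sign changes. Since $0\le h(t)\le\|t\|$, we have $\Gamma(t)\le-\theta\|t\|^2$. Put $k_i=1$ for $i\le s$ and $k_i=0$ for $i>s$, and let

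$$\Delta(t,\lambda)=\rho\sum_{i\le s}(t_i+\rho\lambda)-\sum_{i>s}(t_i-\lambda)_+ .$$

**Lemma 3.**

*(a) If $(\nu,\lambda)$ has objective $V$ in (3), then $\prod_iG_\nu(t_i)\ge e^{\Gamma(t)-V}$ for all $t\in\mathbb R^d$.*

*(b) If $t\in[0,\infty)^d$, $\lambda\ge0$, $\Delta(t,\lambda)\ge0$ and $\lambda\Delta(t,\lambda)=0$, then $\Gamma(t)\ge\sum_iq_{k_i}(t_i,\lambda)$.*

*(c) For all $t$ and $j$, $\int_{\mathbb R}e^{\Gamma(t+ze_j)}dz\ge\sqrt\pi\,e^{\Gamma(t)}$.*

*Proof.* (a) Let $g$ attain $h(t)$, with the set $S$ of Definition 1. Then

$$h(t)\le\sum_{i\in S}(|t_i|+\rho\lambda)|g_i|+\sum_{i\notin S}(|t_i|-\lambda)_+|g_i|.$$

By Cauchy–Schwarz,

$$\Gamma(t)\le\sum_{i\in S}q_1(|t_i|,\lambda)+\sum_{i\notin S}q_0(|t_i|,\lambda)\le V+\sum_i\ln G_\nu(t_i).$$

(b) Let $x_i=t_i+\rho\lambda$ for $i\le s$ and $x_i=(t_i-\lambda)_+$ for $i>s$. This vector is approximately sparse because $\Delta\ge0$. Also $\langle t,x\rangle=\|x\|^2-\lambda\Delta=\|x\|^2$. Hence $h(t)\ge\|x\|$.

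(c) Since $h^2$ is convex, there is $\beta\in\mathbb R$ with $\Gamma(t+ze_j)\ge\Gamma(t)+\beta z-z^2$ for all $z$. Exponentiate and integrate. □

The next lemma is used in both the upper and the lower bound. It takes the place of a concentration estimate and loses only a polynomial factor.

**Lemma 4.** *Let $X\in\mathbb R^d$ have independent coordinates, and let $X^{(j)}$ be $X$ with $X_j$ replaced by an independent copy $X_j'$. If $\Pr(f(X)\ge0)\ge\frac12$ and $\Pr(f(X)\le0)\ge\frac12$, then for some $j$,*

$$\Pr\big(f(X)\ge0\ge f(X^{(j)})\big)\ge\frac1{4d}.$$

*Proof.* Let $H_j=(X_1',\dots,X_j',X_{j+1},\dots,X_d)$. With probability at least $1/4$ we have $f(H_0)\ge0\ge f(H_d)$. In that case $f(H_{j-1})\ge0\ge f(H_j)$ for some $j$. The pair $(H_{j-1},H_j)$ has the law of $(X,X^{(j)})$. □

We now construct a dual certificate for (3). The symmetrization of a measure is the average of the measure and its reflection.

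**Lemma 5.** *There are nonzero finitely supported measures $m_1,m_0$ on $[0,\infty)$ with two properties. First, the symmetrization $m$ of $\frac sdm_1+(1-\frac sd)m_0$ satisfies $G_m\le1$. Second, with $M_k(\lambda)=\int e^{q_k(t,\lambda)}m_k(dt)$,*

$$M_1(\lambda)^sM_0(\lambda)^{d-s}\ge e^{\mathcal R-1}\qquad\text{for all }\lambda\ge0 .$$

*Proof.* Let $\mathcal P$ be the set of symmetric measures of mass at most one. It is compact in the vague topology, in which $\nu\mapsto G_\nu(t)$ is continuous. Allowing $\nu\in\mathcal P$ does not change (3), since adding mass cannot increase the objective. For $t,u\ge0$ let

$$F_{t,u}(\nu,\lambda)=s[q_1(t,\lambda)-\ln G_\nu(t)]+(d-s)[q_0(u,\lambda)-\ln G_\nu(u)].$$

With the value $+\infty$ at $\nu=0$ or $\lambda=\infty$, this is lower semicontinuous on the compact set $\mathcal P\times[0,\infty]$. The open sets $\{F_{t,u}>\mathcal R-1\}$ cover that set, so finitely many of them do.

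On $(\mathcal P\setminus\{0\})\times[0,\infty)$ we thus have finitely many real convex functions whose maximum exceeds $\mathcal R-1$. By finite-dimensional separation, some convex combination of them is at least $\mathcal R-1$ everywhere. Let $\xi_1$ and $\xi_0$ be the laws of $t$ and $u$ under its weights, and let $\xi=\frac sd\xi_1+(1-\frac sd)\xi_0$.

Let $\nu^*\in\mathcal P$ maximize $\int\ln G_\nu\,d\xi$. It is nonzero. Differentiating along the segment toward $\frac12(\delta_y+\delta_{-y})$ gives

$$\int\frac{e^{-(y-t)^2}+e^{-(y+t)^2}}{2\,G_{\nu^*}(t)}\,\xi(dt)\le1\qquad\text{for all }y .$$

So $m_k=\xi_k/G_{\nu^*}$ has the first property. Jensen's inequality gives $\ln M_k\ge\int(q_k-\ln G_{\nu^*})\,d\xi_k$, which yields the second. □

Let $\bar m=m+\mathrm{Leb}/(d\sqrt\pi)$, where Leb is Lebesgue measure. Then $G_{\bar m}\le1+1/d$. Evaluating $G_{\bar m}$ at the midpoint shows that every unit interval has $\bar m$-mass at most $2$. Since $m_k\le2d\,m$, its $m_k$-mass is at most $4d$.

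**Lemma 6.** *The integral $I=\int e^{\Gamma}\,d\bar m^{\otimes d}$ satisfies $I\ge e^{\mathcal R-C\Lambda}$.*

*Proof.* Under $P_\lambda$, let the $X_i$ be independent with laws $e^{q_{k_i}(t,\lambda)}m_{k_i}(dt)/M_{k_i}(\lambda)$. Set $A=\ln(256d^2/\sqrt\theta)$. Call a value $t$ *typical* for coordinate $i$ if $q_{k_i}(t,\lambda)\ge\ln M_{k_i}(\lambda)-A$.

The function $q_k(t,\lambda)+\theta t^2$ is concave on $\mathbb R$, so the typical values form an interval. For the same reason, each set $\{q_k\le y\}$ is a union of two half-lines on which $q_k\le y-\theta z^2$ at distance $z$ from the endpoint. Hence

$$\int_{q_k\le y}e^{q_k}dm_k\le8d\,e^y\sum_{l\ge0}e^{-\theta l^2}\le\frac{16d\,e^y}{\sqrt\theta}.$$

So each $X_i$ is atypical with probability at most $1/(16d)$.

We claim that there are $\lambda$ and $j$ for which the following has $P_\lambda$-probability at least $1/(8d)$: the coordinates $(X_i)_{i\ne j}$ can be completed by a typical $t_j\ge0$ to a vector that satisfies the hypothesis of Lemma 3(b).

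If $P_0(\Delta(X,0)\ge0)\ge\frac12$, take $\lambda=0$, $j=1$ and $t_1=X_1$. Otherwise consider the sets

$$\{\lambda:P_\lambda(\Delta(X,\lambda)\ge0)\ge\tfrac12\},\qquad\{\lambda:P_\lambda(\Delta(X,\lambda)\le0)\ge\tfrac12\}.$$

They are closed, because $X$ has a fixed finite support and both its weights and $\Delta$ are continuous in $\lambda$. They cover $[0,\infty)$. The first contains all large $\lambda$, and the second contains $0$. By connectedness they share a point $\lambda$.

At this point Lemma 4 gives an index $j$ such that, with probability at least $\frac1{4d}-\frac2{16d}$, we have $\Delta(X,\lambda)\ge0\ge\Delta(X^{(j)},\lambda)$ and both $X_j$ and $X_j'$ are typical. Some $t_j$ between them makes $\Delta=0$, and it is typical. This proves the claim.

For every $(x_i)_{i\ne j}$ that has such a completion, Lemma 3(b) and (c) give

$$\int e^{\Gamma(x)}\,\bar m(dx_j)\ge\frac{e^{-A}}d\,M_{k_j}(\lambda)\prod_{i\ne j}e^{q_{k_i}(x_i,\lambda)} .$$

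By the claim and Lemma 5, the integral of the left side against $\bigotimes_{i\ne j}m_{k_i}$ is at least $e^{\mathcal R-1-A}/(8d^2)$.

Finally, in $I$ replace $\bar m$ by the smaller measure $m$ in all coordinates except $j$, and expand $m^{\otimes(d-1)}$. By the symmetries of $\Gamma$, every term with exactly $s-k_j$ factors of type $m_1$ gives the integral just bounded. The total weight of these terms is $\Pr(\mathrm{Bin}(d-1,s/d)=s-k_j)$. Both $s-1$ and $s$ are modes of this law, so the weight is at least $1/d$. Thus $I\ge e^{\mathcal R-1-A}/(8d^3)$. □

**Theorem 7.** *There is an absolute constant $C$ such that, for all $1\le s<d$ and $\rho,\epsilon>0$,*

$$\frac{\mathcal R}{\ln2}-C\ln\Big(d+\frac d\epsilon\Big)\ \le\ B^*\ \le\ \frac{\mathcal R}{\ln2}+C\ln\Big(d+\frac d\epsilon\Big).$$

*Algorithm 1 attains the upper bound with fixed length, no shared randomness, and $\|Q(g)\|^2=1+\epsilon$ always.*

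*Proof.* Note that $\ln(d+d/\epsilon)=\Lambda$. Let $r_0=C_1d/\theta$, where $C_1$ is a sufficiently large absolute constant.

*Lower bound.* Since $\Gamma(t)\le-\theta\|t\|^2$ and unit intervals have $\bar m$-mass at most $2$, the integral $I$ is finite and

$$\int_{\|t\|>r_0}e^\Gamma d\bar m^{\otimes d}\le e^{-\theta r_0^2/2}\,(C/\sqrt\theta)^d\le I/2 .$$

The last step uses Lemma 6, $\mathcal R\ge0$ and the choice of $C_1$.

Consider a compressor with expected length at most $B$ on $\mathcal K$. For $\|t\|\le r_0$, let $g$ attain $h(t)$ and put $l=\lfloor\sqrt a\,h(t)\rfloor\le r_0$. By (1),

$$\mathbb E\|l\sqrt a\,Q(g)-t\|^2\le\big(l-\sqrt a\,h(t)\big)^2-\Gamma(t)\le1-\Gamma(t).$$

Jensen's inequality then gives

$$2^{-B}e^{\Gamma(t)-1}\le\mathbb E\Big[2^{-|w|}e^{-\|l\sqrt aQ(g)-t\|^2}\Big]\le\sum_{j=0}^{\lfloor r_0\rfloor}\mathbb E_\omega\sum_{w\in\mathcal W_\omega}2^{-|w|}e^{-\|j\sqrt aD_\omega(w)-t\|^2}.$$

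Integrate over $\|t\|\le r_0$ against $\bar m^{\otimes d}$. Each Gaussian on the right integrates to at most $(1+1/d)^d\le e$. By Kraft's inequality, $2^{-B}I/(2e)\le e(r_0+1)$. Lemma 6 now gives the lower bound.

*Upper bound.* Let $\nu$ be as in Algorithm 1. It has a density. Jensen's inequality gives $G_\nu\ge(1-1/d)e^{-1/d}G_{\nu_0}$. Lemma 3(a) and the Cauchy component therefore give

$$\prod_iG_\nu(t_i)\ge e^{\Gamma(t)-\mathcal R-4},\qquad G_\nu(z)\ge\frac c{d(1+z^2)}, \tag{6}$$

with an absolute $c\in(0,1)$.

Fix a unit vector $u$. For $0\le r\le r_0$, let $\Pi_r$ be the product law with density $e^{-\|y-ru\|^2}/\prod_iG_\nu(ru_i)$ with respect to $\nu^{\otimes d}$. Put

$$f_r(y)=-\|y-ru\|^2-\Gamma(ru)=2r\langle u,y\rangle-\|y\|^2-ar^2h(u)^2 .$$

Let $A'=\ln(8d^2(1+r_0^2)/c)=O(\Lambda)$. By (6),

$$\Pi_r\big((y_i-ru_i)^2>A'\big)\le\frac1{8d}\qquad\text{for every }i. \tag{7}$$

For large $C_1$ we have $dA'\le\theta r_0^2\le-\Gamma(r_0u)$, so $\Pi_{r_0}(f_{r_0}\ge0)\ge7/8$. On the other hand, $\Pi_0(f_0\ge0)=0$. The probability $\Pi_r(f_r\ge0)$ is continuous in $r$ by dominated convergence, since the zero set of $f_r$ is null. It therefore equals $1/2$ at some $r>0$.

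Apply Lemma 4 at this $r$. On its event, $0\le f_r(X)\le f_r(X)-f_r(X^{(j)})\le(X_j'-ru_j)^2$. Together with (7), this gives $\Pi_r(0\le f_r\le A')\ge1/(8d)$. By (6), the density of $\Pi_r$ is at most $e^{f_r+\mathcal R+4}$. Hence

$$\nu^{\otimes d}(f_r\ge0)\ge\eta:=\frac{e^{-\mathcal R-4-A'}}{8d}.$$

If $f_r(y)\ge0$, the arithmetic-geometric mean inequality gives $\langle u,y\rangle\ge\sqrt a\,h(u)\|y\|$. So for every unit $u$, a random codeword $\sqrt{1+\epsilon}\,y/\|y\|$ lies in the half-space $\{z:\langle u,z\rangle\ge h(u)\}$ with probability at least $\eta$.

We use the $\varepsilon$-net theorem [10, 5] in the following form. For any Borel probability measure on $\mathbb R^d$ and any $0<\eta<1/2$, an independent sample of size $\lceil C(d/\eta)\ln(1/\eta)\rceil$ has positive probability of meeting every closed half-space of measure at least $\eta$.

Fix such a sample of codewords. Its support function is at least $h$, so its convex hull contains $\mathcal K$, and step 3 of Algorithm 1 is unbiased. By (4), $\ln\ln(1/\eta)=O(\Lambda)$. The natural logarithm of the sample size is therefore $\mathcal R+O(\Lambda)$. □

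**Remark 1.** Shared randomness and variable lengths together save only $O(\Lambda)$ bits on this class. The theorem also determines, up to a factor $(d/\theta)^{O(1)}$, the least number of vertices of a polytope that contains $\mathcal K$ and lies in the ball of radius $\sqrt{1+\epsilon}$.

### 4.2 The sparse regime

From now on, constants may depend on $\rho$ and $\epsilon$. Recall $p,\psi,\phi$ from (5). Let $H(p)=-p\ln p-(1-p)\ln(1-p)$ and

$$\kappa_\rho=\inf_\sigma\ \sup_{z\ge0}\Big[-\rho\ln G_\sigma(0)-\ln G_\sigma(z)-\frac{\rho z^2}{1+\rho}\Big], \tag{8}$$

where $\sigma$ ranges over all probability measures on $\mathbb R$. A Gaussian $\sigma$ shows that $0\le\kappa_\rho\le\frac{1+\rho}2\ln(1+1/\rho)$.

**Theorem 8.** *Fix $\rho,\epsilon>0$. As $d/s\to\infty$,*

$$\frac{\mathcal R}s=\phi\ln\frac{2ed}s-\psi\ln\Big(e^2(1+\epsilon)\ln\frac ds\Big)+\kappa+o(1),$$

*where*

$$\kappa=\begin{cases}\frac12\ln(1+1/\epsilon)-\psi\ln\psi,&\epsilon<\rho,\\ \kappa_\rho-\phi\ln\phi,&\epsilon=\rho,\\ -H(p)-\phi\ln\phi,&\epsilon>\rho.\end{cases}$$

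*If also $s/\ln d\to\infty$, then $(B^*\ln2)/s$ has the same expansion.*

*Proof.* The last statement follows from the first and Theorem 7. Put $\ell=\ln(2n)-\ln(e^2(1+\epsilon)L)$. We must show that

$$\mathcal R/s=T+\phi+o(1),\qquad T:=p\ln(2n)+\psi\ell+\kappa .$$

Write $Z(t)=e^{t^2}G_\nu(t)$. For a finite measure $\mu$, specified below, write $W(t)=e^{t^2}G_\mu(t)/(2n)$. We use two identities:

$$q_1(t,\lambda)=\psi\lambda^2-\theta(t-\rho\lambda/\epsilon)^2\qquad(\epsilon\le\rho), \tag{9}$$

$$a(t+\rho\lambda)^2=pt^2+\psi\lambda^2-a\rho(t-\lambda)^2\qquad(\epsilon\ge\rho). \tag{10}$$

*Upper bound.* Fix $\eta>0$. Let $\sigma_0$ be $\psi\delta_0$ if $\epsilon<\rho$, and $\phi\delta_0$ if $\epsilon>\rho$. If $\epsilon=\rho$, let it be $\phi$ times a probability measure within $\eta$ of the infimum (8). Put

$$\sigma=\sigma_0+\eta\,\mathrm{Cauchy},\qquad\lambda^2=\ell-\ln G_\sigma(0)+\eta .$$

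Then $G_\sigma(z)\ge c\eta/(1+z^2)$. Let $\mu$ be $\sigma$ translated by $\lambda$, with $\gamma_{\rho\lambda/\epsilon}$ added when $\epsilon<\rho$. Its mass is $\phi+\eta$. Let $\nu$ be the normalization of $\delta_0+(\mu+\check\mu)/(2n)$, where $\check\mu$ is the reflection of $\mu$. Then

$$Z\ge\frac{1+W}{1+(\phi+\eta)/n}.$$

For $z\ge0$ we have

$$W(\lambda+z)\ge\frac{ae^\eta}{e^2L}\,e^{2\lambda z+z^2}\,\frac{G_\sigma(z)}{G_\sigma(0)} .$$

Let $n$ be large. If $z\le L^{-1/4}$, the inequality $e^{2\lambda z}\ge(e\lambda z)^2$ gives $W\ge(e^\eta-o(1))az^2\ge e^{az^2}-1$. If $z\ge L^{-1/4}$, the lower bound on $G_\sigma$ gives $W\ge e^{z^2}$. Hence $\ln(1+W(t))\ge a(t-\lambda)_+^2$ for all $t\ge0$, and so

$$\mathcal R/s\le\phi+\eta+\sup_{t\ge0}J(t),\qquad J(t)=a(t+\rho\lambda)^2-\ln(1+W(t)).$$

It remains to show $J\le T+O(\eta)+o(1)$. We may always use

$$J(t)\le q_1(t,\lambda)+\ln(2n)-\ln G_\mu(t). \tag{11}$$

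- If $\epsilon<\rho$, then (9), (11) and the Gaussian part of $\mu$ give $J\le\ln(2n)+\psi\lambda^2+\frac12\ln(1/\theta)\le T+\psi\eta$.
- If $\epsilon\ge\rho$ and $t\le\lambda$, then $J\le\phi\lambda^2=T-p\ln L+O_\eta(1)\le T$.
- If $\epsilon=\rho$ and $t=\lambda+z$ with $z\ge0$, then (9) and (11) give $J\le\ln(2n)+\rho\lambda^2-\theta z^2-\ln G_\sigma(z)\le T+(1+\rho)\eta$.
- If $\epsilon>\rho$ and $t=\lambda+z$ with $0\le z\le L^{-1/4}$, use $\ln(1+W)\ge p\ln W+H(p)$ and (10). They give $J\le p\ln(2n)+\psi\lambda^2-p\ln G_\sigma(z)-H(p)\le T+\psi\eta+o(1)$.
- If $\epsilon>\rho$ and $t=\lambda+z$ with $z\ge L^{-1/4}$, then $q_1=(\phi-1)\lambda^2-2(1-p)\lambda z-\theta z^2$. So (11) gives $J\le\phi L-(1-p)L^{1/4}\le T$.

Let $n\to\infty$ and then $\eta\to0$.

*Lower bound.* Take $(\nu,\lambda)$ whose two suprema $V_1,V_0\ge0$ in (3) satisfy $V:=V_1+(n-1)V_0\le\mathcal R/s+o(1)$. By the upper bound, $V\le\phi L$ for large $n$. For all $t\ge0$,

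$$\ln Z(t)\ge a(t+\rho\lambda)^2-V_1,\qquad \ln Z(t)\ge a(t-\lambda)_+^2-V_0. \tag{12}$$

At $t=0$, these give $\lambda=O(\sqrt L)$ and $\int(1-e^{-y^2})\,d\nu\le V_0=O(L/n)$. Now let $\mu$ be $2n$ times the restriction of $\nu$ to $(L^{1/4},\infty)$, and let $M$ be its mass. Then $M\le nV_0/(1-e^{-\sqrt L})$. Thus $M=O(L)$ and

$$V\ge V_1+M-o(1). \tag{13}$$

In $Z(t)=\int e^{2ty-y^2}d\nu$, the integrand is at most $1$ for $y<-L^{1/4}$. On $|y|\le L^{1/4}$, use the symmetry of $\nu$, together with $\cosh x\le1+x^2e^{|x|}$ and $y^2\le(1+\sqrt L)(1-e^{-y^2})$. Uniformly for $0\le t=O(\sqrt L)$, this gives

$$Z(t)\le1+\frac{e^{O(L^{3/4})}}n+W(t),\qquad W(t)\le\frac{Me^{t^2}}{2n}. \tag{14}$$

We next locate $\lambda$. Let $\chi=\max(1,\rho/\epsilon)$, so that $a(\chi+\rho)^2=\phi+\chi^2-1$. At $t=\chi\sqrt L$, (12) and (14) give

$$a(\chi\sqrt L+\rho\lambda)^2\le a(\chi+\rho)^2L+O(\ln L).$$

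Hence $\lambda^2\le L+O(\ln L)$. At $u=\lambda+1/\sqrt L$, the second inequality in (12) and (14) give $W(u)\ge(1-o(1))a/L$. Since $u^2\le\lambda^2+2+o(1)$, we obtain

$$\lambda^2\ge\ell-\ln G_\mu(u)-o(1). \tag{15}$$

As $G_\mu\le M=O(L)$, it follows that $\lambda^2=L+O(\ln L)$ and $|\ln M|=O(\ln L)$.

At any points $t=O(\sqrt L)$ where $a(t+\rho\lambda)^2-\phi L\to\infty$, (12) forces $Z(t)\to\infty$. At such points, (12) and (14) give

$$V_1\ge q_1(t,\lambda)+\ln(2n)-\ln G_\mu(t)-o(1). \tag{16}$$

We treat the three cases in turn, each time using $x-y\ln x\ge y-y\ln y$ for $x,y>0$.

*Case $\epsilon>\rho$.* Choose $t>0$ with $Me^{t^2}/(2n)=p/(1-p)$. Then $t-\lambda=o(1)$, and $Z(t)\le1/(1-p)+o(1)$ by (14). From (10), (12), (13) and (15),

$$V\ge p\ln(2n)+\psi\ell-H(p)+M-\phi\ln M-o(1)\ge T+\phi-o(1).$$

*Case $\epsilon<\rho$.* Here $\chi>1$, so (16) holds uniformly for $t=\chi\lambda+z$ with $|z|\le L^{1/4}$. By (9),

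$$G_\mu(\chi\lambda+z)\ge2n\,e^{\psi\lambda^2-V_1-\theta z^2-o(1)}.$$

Split $\mu$ at $(1+\chi)\lambda/2$. Let $M_-$ and $M_+$ be the masses of the lower and upper parts, each increased by $1/L$. The upper part contributes $e^{-\Omega(L)}$ to $G_\mu(u)$, and the lower part contributes $e^{-\Omega(L)}$ to $G_\mu(\chi\lambda+z)$. Therefore

$$G_\mu(u)\le M_-,\qquad\int_{|z|\le L^{1/4}}G_\mu(\chi\lambda+z)\,dz\le\sqrt\pi\,M_+ .$$

Integrate the lower bound on $G_\mu$ over $z$, and apply (13) and (15). This gives

$$V\ge\ln(2n)+\psi\ell+\tfrac12\ln\tfrac1\theta+(M_+-\ln M_+)+(M_--\psi\ln M_-)-o(1)\ge T+\phi-o(1).$$

*Case $\epsilon=\rho$.* Let $\sigma_n$ be $\mu/M$ translated by $-u$. For fixed $z>0$ and $t=u+z$, we have $a(t+\rho\lambda)^2=\phi L+2z\sqrt L+O(\ln L)$, so (16) applies. With (9), (13) and (15), it gives

$$V\ge\ln(2n)+\rho\ell+\phi-\phi\ln\phi+\big[-\rho\ln G_{\sigma_n}(0)-\ln G_{\sigma_n}(z)-\theta z^2\big]-o(1).$$

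Every sequence $n\to\infty$ has a subsequence along which $\sigma_n$ converges vaguely to a measure $\sigma$ of mass at most one. Along it, $G_{\sigma_n}\to G_\sigma$ pointwise. The supremum over $z>0$ of the limiting bracket is at least $\kappa_\rho$, by continuity in $z$ and because adding mass to $\sigma$ cannot increase it. So $V\ge T+\phi-o(1)$. □

### 4.3 A linear-time guarantee

**Theorem 9.** *Fix $\rho,\epsilon>0$ and let $d\ge3s$. For every $g\in\mathcal K$, Algorithm 2 satisfies (1), uses no shared randomness, and takes $O(d)$ arithmetic operations in expectation. Its expected coding length is at most*

$$\phi s\log_2\frac ds-\psi s\log_2\ln\frac ds+O(s+\log d)\ \le\ B^*+O(s+\log d).$$

*Proof.* Each $(r_i+U)/d$ is uniform on $[0,1)$, so step 4 rounds each $x_i$ without bias. Hence $\mathbb Ey=x$ and $\mathbb EQ(g)=g$.

*Variance.* We have $\mathbb Ey_i^2\le(x_i^2+\delta^2/4)/p$ on $S$, and $\mathbb Ey_i^2\le x_i^2+\tau x_i$ off $S$. Also $\sum_{i\in S}x_i=s$, $\sum_{i\notin S}x_i\le\rho s$ and $\|x\|^2=s(1+v_1+v_0)=\alpha^{-2}$. Therefore

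$$\begin{aligned}\frac{\mathbb E\|y\|^2}s&\le\frac{1+v_1}p+\frac{\rho\tau_0}{2N}+v_0+\rho\tau_0\Big(1+v_1+v_0-\frac1N\Big)\\&\le(1+\epsilon)(1+v_1+v_0)-\frac{\rho\tau_0}{2N}.\end{aligned}$$

Since $1/d\le\alpha\le1$, it follows that $\alpha^2\mathbb E\|y\|^2\le1+\epsilon-\rho\tau_0/(2d^3)$. Moreover $\mathbb E\hat\alpha^2\le\alpha^2\big(1+a\rho\tau_0/(2d^3)\big)$. Multiplying these two bounds proves (1).

*Length.* The header takes $O(\log d)$ bits. The fixed costs of the cell codes total at most $s+1+\sum_{j\le N}(2s/j^2+1)=O(s+N)$. A coordinate $i\notin S$ is nonzero with probability $p_i=\min(1,x_i/\tau)$, and it then lies in a block $j\le1+Np_i$. Also $\sum_{i\notin S}\mathbb Ez_i\le\rho s/\tau=O(s)$. So the expected length is at most

$$ps\log_2n+\sum_{i\notin S}p_i\log_2\frac nN+O\Big(\sum_{i\notin S}p_i\ln(1+Np_i)+\sum_{i\in S}\frac{|x_i-1|}\delta+s+\log d\Big). \tag{17}$$

We have

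$$\sum_{i\notin S}p_i\le\frac{\psi s}{1+(k-1)/N}\le\psi s\Big(1+\frac2N-\frac k{2N}\Big).$$

Since $\log_2(n/N)=\Theta(N)$, the second term of (17) is at most $\psi s\log_2(n/N)+O(s)-csk$ for some $c>0$.

Next we claim that

$$N\sum_{i\notin S}p_i^2=O(s(k+1)),\qquad\sum_{i\in S}\frac{|x_i-1|}\delta=O\big(s\sqrt{k+1}\big).$$

If $k<N$, both follow from $N(v_1+v_0)<k+1$, using Cauchy–Schwarz for the second. If $k=N$, they follow from $\sum p_i^2\le\sum p_i=O(s)$ and $\sum_{i\in S}|x_i-1|\le2s$. By $\ln(1+y)\le\sqrt y$ and Cauchy–Schwarz,

$$\sum_{i\notin S}p_i\ln(1+Np_i)\le\Big(\sum_{i\notin S}p_i\Big)^{1/2}\Big(N\sum_{i\notin S}p_i^2\Big)^{1/2}=O\big(s\sqrt{k+1}\big).$$

The quantity $C\sqrt{k+1}-ck$ is bounded above in $k$, so (17) gives the first bound of the theorem.

The comparison with $B^*$ follows from Theorems 7 and 8 when $n$ is large, and from $B^*\ge0$ when $n$ is bounded. Linear-time selection finds $S$, the other steps are single passes, and the message has expected length $O(d)$. This gives the running time. □

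**Remark 2.** The second term cannot be obtained by recoding the output of the sampler of [15]. Take $\epsilon=\rho$. Before normalization, let $g$ have $s$ entries equal to $1$ at uniformly random positions, and all other entries equal to $\rho/(n-1)$. That sampler keeps coordinate $i$ independently with probability $g_i/(1+\rho^2/(n-1))$ when $n$ is large. The size $Y$ of the output support has mean $(1+\rho)s(1-O(1/n))$ and variance at most its mean. Given $Y$, the support is uniformly distributed. By Jensen's inequality, its entropy is at least

$$\mathbb E\Big[Y\log_2\frac dY\Big]\ge\mathbb EY\cdot\log_2\frac d{\mathbb EY+1}=(1+\rho)s\log_2n-O(s).$$

Any lossless code for that output therefore exceeds the bound of Theorem 9 by at least $\rho s\log_2\ln n-O(s+\log d)$ bits on some input.

## 5 Conclusions

The coding length of unbiased compression on approximately sparse gradients is given, up to a logarithmic number of bits, by a convex program over distributions on the line. In the sparse regime the program has a three-term expansion, whose form changes at the variance level $\epsilon=\rho$ used in [15]. Correlating the sampling decisions through a cyclic shift attains the first two terms in linear time. We leave open whether an efficient algorithm can attain the third term, and whether $\kappa_\rho$ has a closed form.
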